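# A SHARP PENALTY THRESHOLD FOR GLOBAL CONVERGENCE OF A TRUNCATED NEWTON METHOD FOR EQUALITY CONSTRAINED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated Newton method of Lukšan and Vlček selects stepsizes by an augmented Lagrangian whose multiplier is replaced in every iteration. Each step is known to decrease the current merit function. We determine when this can be improved to global convergence. Fix bounds on the problem derivatives, the Hessian approximations and the pseudoinverse of the constraint Jacobian. Let $\kappa$ bound the inverse KKT matrices and the reciprocal of the descent constant, and let $\varepsilon$ be the Armijo constant. For large $\kappa$, the least value beyond which a constant penalty parameter guarantees convergence is of the exact order $\kappa^5/\varepsilon^4$. For positive semidefinite Hessian approximations the order is $\kappa^3/\varepsilon^4$. The lower bounds are given by attracting cycles in three variables. We also show that the published algorithm has an attracting cycle with its published parameters. No threshold exists if the Armijo rule is replaced by minimization over $[0,1]$. The same can happen when the published rule lets the penalty parameter decrease and the reduced Hessian is not positive definite.

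**Keywords.** Nonlinear programming, equality constraints, truncated Newton method, augmented Lagrangian function, global convergence, cycling, lower bounds.

## 1. Introduction

We are concerned with minimizing $F:R^n\to R$ subject to $c(x)=0$, where $c:R^n\to R^m$ and both functions are twice continuously differentiable. We write $A=[\nabla c_1,\dots,\nabla c_m]$, $g=\nabla F+Au$ and $G=\nabla^2F+\sum u_k\nabla^2c_k$. The columns of $Z$ are an orthonormal basis of the null space of $A^T$. A truncated Newton method makes the steps

$$x^+=x+\alpha d,\qquad u^+=u+\alpha v, \tag{1}$$

where

$$K\begin{bmatrix}d\\ v\end{bmatrix}=-\begin{bmatrix}g\\ c\end{bmatrix}+\begin{bmatrix}h\\ r\end{bmatrix},\qquad K=\begin{bmatrix}B&A\\ A^T&0\end{bmatrix}. \tag{2}$$

Here $B$ is a symmetric approximation of $G$, and $h,r$ are the residuals left by an iterative solver. Lukšan and Vlček [10] choose $\alpha$ by the Armijo rule applied to

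$$P(\alpha)=F(x+\alpha d)+\lambda^Tc(x+\alpha d)+\frac\sigma2\|c(x+\alpha d)\|^2,\qquad \lambda=u+v. \tag{3}$$

They report that this function was the most efficient and robust of those they tried. Their Theorems 4 and 5 show that every step lowers $P$ by at least a fixed multiple of $\|d\|^2$. The next iteration uses another $\lambda$, so these decreases cannot be added up, and [10] contains no global convergence theorem.

We show how far these theorems can be strengthened. The assumptions are those of [10], together with a lower bound on $F$ and a separate bound on the pseudoinverse of $A$. They are listed in Section 2, where $\kappa$ is also defined.

- Some restriction is necessary. The published algorithm has an attracting cycle on a problem with a strongly convex objective whose feasible set is a hyperplane (Theorem 1).

- If $\sigma$ is bounded, nondecreasing and at least a constant multiple of $\kappa^5/\varepsilon^4$, then the KKT residuals tend to zero. Inexact solutions of (2) and indefinite matrices $B$ are allowed. For positive semidefinite $B$, a multiple of $\kappa^3/\varepsilon^4$ suffices (Theorem 2).

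- Both bounds are sharp, in $\kappa$ and $\varepsilon$ simultaneously (Theorem 3). This is the main result. It holds even with exact Hessians and positive definite reduced Hessians, and the cycles attract open sets of starting points.

- A more accurate line search destroys the threshold. On one polynomial problem, minimization of $P$ over $[0,1]$ produces a cycle for every sufficiently large $\sigma$ (Theorem 4). The published rule for $\sigma$ can also destroy it when the reduced Hessian is not positive definite (Theorem 5).

Later work related to [10], such as [8] and [12], analyses the preconditioner. The global convergence theorems that we know for line search methods of the form (1)-(2) rest on a merit function which eventually stays fixed. This may be a nonsmooth exact penalty function, as in Han [7] and the inexact methods [2], [14]. It may be Fletcher's function [5], as in Powell and Yuan [11], or an augmented Lagrangian searched jointly in $x$ and $u$ [6], [13]. Boggs and Tolle [1] freeze the multiplier during the line search, but as a surrogate for a function of Fletcher's type. The recent fixed-penalty analysis [9] concerns a linearized augmented Lagrangian method, whose step differs from (2).

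The closest negative result is due to Chamberlain [3], who showed that changing the weights of an $\ell_1$ merit function can cause cycling. Theorem 5 adapts his idea. In Theorems 1, 3 and 4 the penalty parameter is constant. We know of no earlier upper or lower bound on the penalty parameter needed for global convergence with (3). The Lyapunov function in Section 3 is Fletcher's function with an added term in $\|g\|$, a device suggested by Di Pillo and Grippo [4].

The paper proceeds as follows. Section 2 states the method and gives the first example. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats the other rules for $\alpha$ and $\sigma$. All norms are Euclidean or spectral, and $e_i$ denotes a coordinate vector.

## 2. The method and a cycle with the published parameters

We take the augmentation parameter $\rho$ of [10] to be zero, as recommended there. Put

$$Q=\tfrac12\left(d^TBd+\sigma\|c\|^2\right).$$

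Then (2) gives $P'(0)=-2Q+d^Th+\sigma c^Tr$. The *Armijo rule* takes the first $\alpha$ among $1,\beta,\beta^2,\dots$ such that

$$P(\alpha)-P(0)\le\varepsilon\alpha P'(0), \tag{4}$$

where $0<\beta<1$ and $0<\varepsilon<1$.

A *run* is an infinite sequence of steps (1)-(2) with $0<\alpha\le1$. We say that it *converges* if $g\to0$ and $c\to0$. Fix $0\le\omega<1$, and let $M\ge1$ and $\kappa\ge1$. A run is *$(M,\kappa)$-regular* if $F$ is bounded below on its iterates and every iteration satisfies the following conditions.

**(A1)** On the segment $[x,x+d]$, the quantities $\|\nabla F\|$, $\|\nabla^2F\|$, $\|c\|$, $\|A\|$ and $(\sum\|\nabla^2c_k\|^2)^{1/2}$ are at most $M$.

**(A2)** $\|B\|\le M$ and $\|A^\dagger\|\le M$, where $A^\dagger=(A^TA)^{-1}A^T$.

**(A3)** $\|K^{-1}\|\le\kappa$ and $Q\ge\|d\|^2/\kappa$.

**(A4)** $\|h\|\le\omega\min(\|g\|,M)$, $\|r\|\le\omega\|c\|$ and $P'(0)\le-Q$.

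The second part of (A3) is condition (19) of [10] with $\underline B=1/\kappa$. Condition (A4) follows from the tests (20), (23) and (24) of [10], and exact solutions satisfy it whenever $Q\ge0$. Since $A^\dagger$ is bounded separately, $\kappa$ measures only the ill-conditioning caused by $B$.

The published algorithm has two further ingredients. It sets

$$\sigma=\min\left(\overline\sigma,\ \max\left(\underline\sigma,\ \frac{2\underline B\|d\|^2-d^TBd}{\|c\|^2}\right)\right). \tag{5}$$

It also restarts with a diagonal matrix $B$ if $-P'(0)<\tau\|d\|\|g\|$, where $\tau=10^{-4}$ if $\sigma=\underline\sigma$ and $\tau=10^{-1}$ otherwise.

**Theorem 1.** *Let*

$$F(x)=\tfrac12\|x\|^2+\tfrac14x_1^4,\qquad c(x)=\tfrac18\left(23x_1-10x_1^3+3x_1^5\right).$$

*Apply Algorithm 2 of [10] with exact Hessians, exact arithmetic, the preconditioner $C_4$ and the published parameters, in particular $\underline\sigma=1.5$ and $\varepsilon=10^{-4}$. For every starting point in a neighborhood of $e_1$, the iterates approach the cycle $\{e_1,-e_1\}$. The only KKT point is $x=0$.*

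**Proof.** Regarded as a function of $x_1$, the constraint has $c'=1+\frac{15}8(1-x_1^2)^2\ge1$. Hence the feasible set is $\{x_1=0\}$, and the last assertion follows.

At $x=e_1$ we have $c=2$, $c'=1$, $c''=0$ and $B=\mathrm{diag}(4,1,\dots,1)$. The solution of (2) is $d=-2e_1$, $\lambda=6$. Near this point $B$ is positive and diagonal, so formula (36) of [10] gives $C_4=K$. One CG step therefore solves (2) exactly, provided that $g^Td+cv\ne0$. At $e_1$ this number equals $8-4u$, which is nonzero for the values $u=0$ and $u=-6$ that occur.

Rule (5) returns $\sigma=1.5$. Thus $P'(0)=-(16+4\sigma)=-22$, and there is no restart. Both $F$ and $c^2$ are even, so $P(1)-P(0)=6(-2-2)=-24$ and the unit step is accepted. It leads to $(x,u)=(-e_1,6)$, and by symmetry the next step leads to $(e_1,-6)$.

These decisions persist nearby. There the coordinates $x_i$, $i>1$, vanish after one step, and $x_1^+=x_1-c/c'$. The derivative $cc''/(c')^2$ of this map is zero at $\pm1$, and so is $\partial\lambda/\partial u$. Hence the cycle is attracting. □

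## 3. Convergence above the threshold

In this section $C$ denotes positive constants that depend only on $M$ and $\omega$. We consider one iteration of an $(M,\kappa)$-regular run and write

$$D=\|d\|,\quad s=\alpha D,\quad \hat g=\min(\|g\|,1),\quad b=\|Bd\|+\hat g,\quad W=Q+\hat g^2/\kappa .$$

Let $\ell=-A^\dagger\nabla F$ be the least squares multiplier. System (2) can be written as $Bd+A\lambda=h-\nabla F$, $A^Td=r-c$. In particular $\lambda-\ell=A^\dagger(h-Bd)$. Conditions (A1)-(A4) give

$$D+b+\|\lambda\|\le C\kappa,\qquad D^2+b^2\le C\kappa W, \tag{6}$$

$$\|\ell\|\le C,\qquad\|\ell^+-\ell\|\le Cs,\qquad\|\lambda-\ell\|\le Cb\le C(1+D). \tag{7}$$

From $(1-\omega)\|c\|\le\|A^Td\|\le2\|c\|$ we get $\|c\|\le C\min(1,D)$. Consequently

$$-d^TBd=d^T(\nabla F-h)+\lambda^TA^Td\le CD+C(1+D)\|c\|\le CD.$$

Also $-d^TBd\le MD^2$, so that

$$\sigma\|c\|^2\le2Q+C\min(D,D^2). \tag{8}$$

**Lemma 1.** *Let $\psi(t)=\ln(1+t^2)$. Then $\psi(\|g^+\|)-\psi(\|g\|)\le-\alpha\hat g^2/C+C\alpha D^2$.*

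**Proof.** We may assume that $\omega\ge1/2$. Put $\gamma=\|g\|$ and $\gamma_1=(1-\alpha(1-\omega))\gamma\in[\gamma/2,\gamma]$. By (1)-(2),

$$g^+=(1-\alpha)g+\alpha h-\alpha Bd+(\nabla F^+-\nabla F)+(A^+-A)u^+ .$$

Since $u=A^\dagger(g-\nabla F)$ and $u^+=(1-\alpha)u+\alpha\lambda$, (7) gives $\|u^+\|\le C(1+\gamma+s)$. Hence $\|g^+\|\le\gamma_1+\Delta+Cs^2$, where $\Delta=Cs(1+\gamma)$.

On $[\gamma/2,\gamma]$ we have $\psi'\ge\gamma/(1+\gamma^2)$, so $\psi(\gamma_1)-\psi(\gamma)\le-\alpha(1-\omega)\hat g^2/2$. Moreover,

$$\psi(\gamma_1+\Delta)-\psi(\gamma_1)\le\frac{2\gamma_1\Delta+\Delta^2}{1+\gamma_1^2}\le C(s\hat g+s^2).$$

As $0\le\psi'\le1$, the term $Cs^2$ adds at most $Cs^2$. Finally, $s^2\le\alpha D^2$ and $Cs\hat g\le\alpha(1-\omega)\hat g^2/4+C'\alpha D^2$ for a suitable constant $C'$. □

Now consider Fletcher's function $\Phi=F+\ell^Tc+\frac\sigma2\|c\|^2$. It satisfies

$$\Phi^+-\Phi=P(\alpha)-P(0)+E,\qquad E=(\ell-\lambda)^T(c^+-c)+(\ell^+-\ell)^Tc^+ . \tag{9}$$

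The threshold is determined by the size of $E$.

**Lemma 2.** *Let $p=5$, or let $p=3$ and $B$ be positive semidefinite. If $0<\delta\le1$, $\sigma\ge\kappa^p/\delta^4$ and $P(\alpha)\le P(0)$, then $|E|\le C\delta\alpha W$.*

**Proof.** (a) We first show that

$$\|c^+\|\le\|c\|+C\delta s/\kappa. \tag{10}$$

Taylor's formula gives $\|c^+-(1-\alpha)c-\alpha r\|\le Cs^2$. Hence

$$\|c^+\|\le\|c\|+Cs^2,\qquad\|c^+-c\|\le2\alpha\|c\|+Cs^2. \tag{11}$$

This proves (10) for $s\le\delta/\kappa$.

Let $s>\delta/\kappa$ and $y=\|c^+\|-\|c\|>0$. The inequality $P(\alpha)\le P(0)$ implies

$$\tfrac\sigma2\,y\,(\|c^+\|+\|c\|)\le Ms+\|\lambda\|(\|c^+\|+\|c\|).$$

Thus $\sigma y/2\le Ms/y+C\kappa$, and so $y\le C(\sqrt{s/\sigma}+\kappa/\sigma)$. Since $\sigma\ge\kappa^3/\delta^3\ge\kappa^2/(\delta^2s)$, both terms in the parentheses are at most $\delta s/\kappa$.

(b) By (10) and (11),

$$\|c^+-c\|\le2\alpha\|c\|+C\delta s/\kappa+C\min(s^2,\|c\|),$$

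and the minimum is at most $s\|c\|^{1/2}$. Using (7) and (10), we obtain

$$|E|\le C\alpha\left[(b+D)\|c\|+\delta(b+D)D/\kappa+bD\|c\|^{1/2}\right].$$

Relation (8) gives $\|c\|^2\le C\kappa W/\sigma$. By (6) and $\sigma\ge\kappa^2/\delta^2$, the first two terms in the brackets are at most $C\delta W$. The third has the same bound once we prove that

$$(bD)^4\,\sigma\|c\|^2\le C\kappa^pW^4. \tag{12}$$

(c) Let $p=5$. By (6), we have $bD\le C\kappa W$, $bD\le C\kappa^2$ and $D\le C\kappa$. Therefore

$$(bD)^4Q\le C(\kappa W)^3\kappa^2W,\qquad(bD)^4D\le C(\kappa W)^4\kappa ,$$

and (12) follows from (8).

Let $B$ be positive semidefinite. Then $\sigma\|c\|^2\le2W$ and $\|Bd\|^2\le Md^TBd\le2MW$. Hence

$$(\|Bd\|D)^4\le CW^2\cdot\kappa W\cdot\kappa^2,\qquad(\hat gD)^4\le\hat g^2D^4\le\kappa^3W^3 .$$

This proves (12) for $p=3$. □

**Theorem 2.** *There is a constant $\overline C$, depending only on $M$ and $\omega$, with the following property. Consider an $(M,\kappa)$-regular run with Armijo stepsizes, in which the values $\sigma$ are nondecreasing and bounded. Let $p=5$, or let $p=3$ and all matrices $B$ be positive semidefinite. If*

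$$\sigma\ge\overline C\kappa^p/\varepsilon^4,$$

*then the sum of $\|g\|^2+\|c\|^2$ over all iterations is finite. In particular, the run converges.*

**Proof.** Put $V=\Phi+(\eta\varepsilon/\kappa)\psi(\|g\|)$, where $\eta>0$. By (4), (9), (A4) and the two lemmas, a step with $\sigma\ge\kappa^p/\delta^4$ changes $V$ by at most

$$-\varepsilon\alpha Q+C\delta\alpha W+\frac{\eta\varepsilon\alpha}\kappa\left(-\frac{\hat g^2}C+CD^2\right).$$

Recall that $D^2/\kappa\le Q$. We choose first $\eta$ and then $\delta/\varepsilon$ as small constants depending only on $M$ and $\omega$. The change is then at most $-\varepsilon\alpha W/C$, and $\overline C=(\varepsilon/\delta)^4$.

The increases of $\sigma$ add at most $M^2\sup\sigma/2$ to $V$ in total, and $V$ is bounded below. Hence $\sum\alpha W<\infty$.

By (A1) and (6), $P''\le C(\kappa+\sigma)D^2$ on $[0,1]$, while $P'(0)\le-D^2/\kappa$. Thus the Armijo stepsizes are bounded away from zero, as in Theorem 5 of [10]. It follows that $\sum W<\infty$. Since $\hat g^2+\sigma\|c\|^2\le C\kappa W$, the assertion is proved. □

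Theorem 2 covers the unmodified rule (5) when $Z^TBZ\succeq(4/\kappa)I$ and $\underline B\le1/\kappa$. To see this, write $d=z+y$ with $A^Tz=0$ and $y$ in the range of $A$. Then $\|y\|\le2M\|c\|$ and

$$d^TBd\ge2\|z\|^2/\kappa-(M^2\kappa/2+M)\|y\|^2 .$$

So $\underline\sigma\ge C\kappa$ already gives $Q\ge D^2/\kappa$, and (5) always returns $\underline\sigma$.

Under the same hypothesis on $B$, the derivative of $\Phi$ along an exact direction is $-2Q+O(\|c\|D)$. This is at most $-Q$ for $\sigma\ge C\kappa$. Fletcher's function therefore needs only a penalty parameter of order $\kappa$. We show next that the additional powers in Theorem 2 are really needed for (3).

## 4. Cycles below the threshold

Fix two odd $C^\infty$ functions $\varphi$ and $\chi$. The first satisfies $0\le\varphi'\le1$ and $\varphi(t)=t$ for $|t|\le2$, and it is constant for $t\ge3$. The second satisfies $\chi'>0$ and $\chi(t)=t$ for $|t|\le1$, and it is bounded together with its first two derivatives. On $R^3$ we define

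$$F(x)=\sqrt{1+\|x\|^2},\qquad c(x)=\chi\big(x_3-\varphi(x_1)x_2\big). \tag{13}$$

The objective is strictly convex, and $\nabla c$ never vanishes. On the feasible set we have $\|x\|^2=x_1^2+x_2^2(1+\varphi(x_1)^2)$, so the origin is the only KKT point.

**Theorem 3.** *There are positive constants $M_0,\kappa_0,\sigma_0,\underline C$, depending only on $\beta$, with the following property. Let $p\in\{3,5\}$, $0<\varepsilon<1$, $\kappa\ge\kappa_0$ and*

$$\sigma_0\le\sigma\le\underline C\kappa^p/\varepsilon^4 .$$

*(i) Problem (13) has a periodic $(M_0,\kappa)$-regular run with this constant $\sigma$, exact solutions of (2), Armijo stepsizes and initial multiplier zero. Along it $\|g\|\ge1/2$ and $Z^TBZ\succeq(4/\kappa)I$. If $p=3$, then $B\succeq(4/\kappa)I$. Rule (5) with $\underline\sigma=\sigma$ and $\underline B\le1/\kappa$ always returns $\sigma$, and no restart occurs.*

*(ii) The functions (13) can be changed in arbitrarily small balls around the iterates so that (i) holds with $B=G$ and the cycle attracts all nearby starting points. The new functions are $C^\infty$ and have the same feasible set and KKT point. The new objective is strictly convex if $p=3$.*

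The idea is as follows. During many short steps $c$ and $\lambda$ alternate in sign, so that every change of multiplier raises the merit function a little. These gains are stored in the penalty term. One long step then spends them by jumping over the solution.

**Proof.** Here $C$ denotes constants that depend only on $\beta$.

(a) *Parameters.* Put $\nu=1-\beta$, $\Lambda_0=620/\nu$ and $q=4/(p-1)\in\{1,2\}$. Let $N$ be the largest odd integer such that $[\Lambda_0(1+\varepsilon N)]^qN^4\le\sigma$. A suitable $\sigma_0$ ensures that $N\ge200/\nu$. Define

$$s=1/N,\qquad\Lambda=\Lambda_0(1+\varepsilon N),\qquad L=\sigma s^4 .$$

The maximality of $N$ gives $\Lambda^q\le L\le8\Lambda^q$. If $\varepsilon N\le1$, then $L\le C$. Otherwise $L^{4/q}\le C(\varepsilon N)^4=C\varepsilon^4\sigma/L$. In both cases

$$L\le C\left(1+(\varepsilon^4\sigma)^{1/p}\right). \tag{14}$$

We construct a run for which the bounds in (i) hold with $\kappa=CL$. By (14), this suffices if $\kappa_0$ is large and $\underline C$ is small.

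(b) *Iterates.* The functions (13) are invariant under $J=\mathrm{diag}(-1,-1,1)$. We construct points $x^k=(t_k,y_k,z_k)$, $0\le k\le N+1$, with $x^{N+1}=Jx^0$. The run is then continued by symmetry and has period $2N+2$. A subscript $k$ refers to the $k$-th iterate, and $\Delta$ denotes a forward difference.

Put $t_k=2-ks$ for $k\le N$, and $t_{N+1}=-2$. Then $\tau_k=-\Delta t_k$ equals $s$ for $k<N$ and $3$ for $k=N$. Let $\alpha_k$ be the largest power of $\beta$ not exceeding $\tau_k/L$. Thus $\alpha_0=\dots=\alpha_{N-1}\le\alpha_N<1$.

With $f(t)=\sqrt{1+t^2}$, define $\gamma_k>0$ by

$$f(t_k)+\frac\sigma2\gamma_k^2=f(2)+\frac L2+60(\varepsilon+s)ks,\qquad0\le k\le N, \tag{15}$$

and put $\gamma_{N+1}=\gamma_0$. The numbers $\gamma_0,\dots,\gamma_N$ increase, and

$$s^2\le\gamma_k\le(1+62/L)s^2\le(1+\nu/10)s^2. \tag{16}$$

Set $c_k=(-1)^k\gamma_k$. Define $y_k$ and $z_k$ by

$$\tau_k\Delta y_k=c_{k+1}-(1-\alpha_k)c_k,\qquad y_{N+1}=-y_0,\qquad z_k=c_k+t_ky_k. \tag{17}$$

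These relations have a unique solution. Since $N+1$ is even, $c_{N+1}=c_0$, and so $x^{N+1}=Jx^0$. Furthermore $c(x^k)=c_k$ and $a_k:=\nabla c(x^k)=(-y_k,-t_k,1)$, with $1\le\|a_k\|\le3$. The identity $c_{k+1}=c_k+a_k^T\Delta x^k+\tau_k\Delta y_k$ and (17) show that

$$d_k=\Delta x^k/\alpha_k\qquad\text{satisfies}\qquad a_k^Td_k=-c_k. \tag{18}$$

Summing (17), we get for $k\le N$

$$y_k=\bar y+\frac{c_k}s+\frac{\alpha_0}s\sum_{j<k}c_j,\qquad\bar y=y_0-\frac{c_0}s.$$

The sum is alternating with increasing moduli, so the last term has modulus at most $s^2$. Also $|\Delta y_N|\le s^2$ and $|c_0+c_N|\le s^2/10$. The condition $y_{N+1}=-y_0$ then gives $|\bar y|\le s/20+s^2$. Hence, for $k\le N$,

$$s/2\le(-1)^ky_k\le3s/2,\qquad|z_k|\le4s,\qquad|\Delta y_k|\le3s,\qquad|\Delta z_k|\le8s. \tag{19}$$

It follows that $\|\Delta x^k\|\le9\tau_k$, $0\le F(x^k)-f(t_k)\le10s^2$ and $F(x^k)\le3t_k/2$. Since $s\le1/200$,

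$$-\nabla F(x^k)^T\Delta x^k\ge\frac{t_k\tau_k-37s^2}{F(x^k)}\ge\frac{\tau_k}2 .$$

Therefore

$$L\le\|d_k\|\le9L/\beta,\qquad-\nabla F(x^k)^Td_k\ge\max\left(L/2,\ \|d_k\|/18\right). \tag{20}$$

(c) *Multipliers and matrices.* Put $u_0=0$ and $u_{k+1}=(1-\alpha_k)u_k+\alpha_k\lambda_k$, where $\lambda_k=(-1)^k\Lambda$ for $k<N$. Induction gives $0\le(-1)^{k-1}u_k\le\alpha_0\Lambda\le s$ for $k\le N$. Take $\lambda_N=-(1-\alpha_N)u_N/\alpha_N$, so that $u_{N+1}=0$. For all $k\le N$ we then have

$$0\le(-1)^k\lambda_k\le\Lambda,\qquad0\le\lambda_kc_k\le2\Lambda s^2\le L/4 .$$

We omit the index $k$ for the rest of this part. For $w^Td>0$, consider the BFGS update of the identity,

$$H(w)=I-\frac{dd^T}{\|d\|^2}+\frac{ww^T}{w^Td}.$$

It is positive definite, maps $d$ to $w$, and has determinant $w^Td/\|d\|^2$. Define

$$\begin{aligned}
&w=-\nabla F-\lambda a,&&B=H(w)&&\text{if }p=3,\\
&w=-\nabla F-\frac{\lambda c}{\|d\|^2}d,&&B=H(w)-\lambda\frac{ad^T+da^T}{\|d\|^2}&&\text{if }p=5.
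\end{aligned}$$

By (18), both choices give $Bd+\lambda a=-\nabla F$. Hence $(d,\lambda-u)$ solves (2) exactly.

For $p=3$ we have $\|w\|\le4\Lambda\le4\sqrt L$ and $w^Td\ge L/2$. For $p=5$ we have $\|w\|\le2$, $w^Td\ge L/4$ and $|\lambda|\le\|d\|$. In both cases $\|H(w)\|\le33$ and $\|B\|\le33$. By (20), $\det H(w)\ge1/(CL)$, and so $H(w)\succeq I/(CL)$. Moreover $Z^TBZ=Z^TH(w)Z$. Solving a system with the matrix $K$ by null space elimination now shows that $\|K^{-1}\|\le CL$.

Next, $d^TBd=-\nabla F^Td+\lambda c$ satisfies

$$\frac{\|d\|^2}{CL}\le\frac{\|d\|}{18}\le d^TBd\le2\|d\|. \tag{21}$$

This proves (A2)-(A4) and the assertion about (5). Since $|u|\le s$, we have $1/2\le\|g\|\le2$. Thus $-P'(0)\ge\|d\|\|g\|/36$, and no restart occurs.

By (19), all segments $[x,x+d]$ lie in the set $|x_2|\le7+3|x_1|$. On this set (A1) holds with a fixed constant, because $\varphi'$ has compact support.

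(d) *The stepsize $\alpha_k$ is accepted.* By (16) and (21),

$$\alpha_k|P'(0)|\le\alpha_k(2\|d_k\|+2L)\le20\tau_k .$$

For $k<N$, (15) gives

$$P(\alpha_k)-P(0)\le60(\varepsilon+s)s+10s^2-2\Lambda s^2\le(70-2\Lambda_0)(\varepsilon+s)s<-20\varepsilon\tau_k .$$

For $k=N$ we have $\lambda_N\Delta c_N\le0$, so that

$$P(\alpha_N)-P(0)\le10s^2-60(\varepsilon+s)<-20\varepsilon\tau_N .$$

Thus (4) holds strictly in both cases.

(e) *Longer stepsizes are rejected.* Consider the stepsize $\theta\alpha_k\le1$, where $\theta\ge1/\beta$. Put $\xi=t_k-\varphi(t_k-\theta\tau_k)$. The properties of $\varphi$ give $\tau_k\le\xi\le\theta\tau_k$. By (18), the argument of $\chi$ at the point $x^k+\theta\Delta x^k$ equals

$$\hat c=(1-\theta\alpha_k)c_k-(\theta\tau_k-\xi)y_k+\theta\xi\Delta y_k .$$

By (17) and (19), both $-y_k$ and $\Delta y_k$ have the sign $(-1)^{k+1}$. Hence

$$(-1)^{k+1}\hat c\ge-(1-\theta\alpha_k)\gamma_k+\theta\big(\gamma_{k+1}+(1-\alpha_k)\gamma_k\big)=\theta\gamma_{k+1}+(\theta-1)\gamma_k\ge(1+2\nu)s^2 .$$

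So $\Gamma=|\chi(\hat c)|\ge(1+2\nu)s^2$, and (16) gives $\Gamma-\gamma_k\ge\nu s^2$. We also have $F(x^k)\le3$ and $\Lambda\le L\le\sigma\nu s^2/4$. Therefore

$$P(\theta\alpha_k)-P(0)\ge-3+(\Gamma+\gamma_k)\left(\frac\sigma2(\Gamma-\gamma_k)-\Lambda\right)\ge-3+\frac{\nu L}2>0 .$$

The Armijo rule thus returns $\alpha_k$, and (i) is proved.

(f) *Exact Hessians.* For every $\varrho>0$ there is a smooth function $0\le\zeta\le1$ that equals one near zero, is supported in $\|x\|<\varrho$, and satisfies

$$\|x\|\|\nabla\zeta(x)\|+\|x\|^2\|\nabla^2\zeta(x)\|\le\varrho .$$

A slowly varying function of $\ln\|x\|$ will do. Let a polynomial $\pi_k$ have the same value and gradient as $F$ at $x^k$. Replace $F$ by $F+\zeta(\cdot-x^k)(\pi_k-F)$. The value and gradient change by $O(\varrho)$, and the new Hessian is $(1-\zeta)\nabla^2F+\zeta\nabla^2\pi_k+O(\varrho)$.

We do this at each of the $2N+2$ iterates, using a cubic $\pi_k$ with $\nabla^2\pi_k(x^k)=B_k$. In the same way we replace $c$ by its linearization near each iterate. Then $G(x^k,u)=B_k$ for all $u$.

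For small $\varrho$ the balls are disjoint. They contain no feasible point, since $c_k\ne0$. They contain no rejected trial point, since $\Gamma>\max\gamma_j$. The bounds (A1) hold with a fixed constant, $\nabla c\neq0$, and the Hessian of the objective stays positive definite if $p=3$. So (i) remains true.

(g) *Attraction.* Near $x^k$, the quantities $d$ and $\lambda$ are now smooth functions of $x$ alone. Let $S_k$ be the derivative of $\nabla^2\pi_k$ in the direction $d_k$. The cubic term of $\pi_k$ can make $S_k$ any symmetric matrix, because every quadratic form is the derivative of a cubic form along $d_k$. Omitting the index $k$, we choose

$$S=\frac{1-\alpha}\alpha\left(B-Be_3a^T-ae_3^TB\right).$$

Differentiation of the Newton equations with respect to $x$ gives

$$B+S+Bd'+a\lambda'=0,\qquad a^T(I+d')=0 .$$

Since $a^Te_3=1$, substitution shows that the solution is

$$I+\alpha d'=(1-\alpha)e_3a^T,\qquad\lambda'=\frac{1-\alpha}\alpha e_3^TB .$$

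The inequalities in (d) and (e) are strict, so nearby points use the same stepsizes. The derivative of the return map over one period is therefore $\prod(1-\alpha_k)\,e_3a_0^T$, whose spectral radius is less than one. The recurrence for $u$ is a contraction as well. This proves (ii). □

Inexact solutions of (2) that satisfy (A4) perturb $d$ and $\lambda$ by $O(\omega)$. Since the cycle in (ii) is linearly stable, such runs also remain near it when $\omega$ is small enough, depending on the example.

**Corollary 1.** *Fix $\beta$, $\omega$ and $M\ge M_0$. Let $\sigma^*$ be the infimum of the numbers $\sigma'$ such that every $(M,\kappa)$-regular run with Armijo stepsizes and a constant $\sigma\ge\sigma'$ converges. For all sufficiently large $\kappa$ and all $0<\varepsilon<1$,*

$$\underline C\,\kappa^5/\varepsilon^4\le\sigma^*\le\overline C\,\kappa^5/\varepsilon^4 .$$

*If only positive semidefinite matrices $B$ are admitted, the same holds with $\kappa^3$ in place of $\kappa^5$. Both statements remain true if only runs with $B=G$ are admitted.*

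**Proof.** Take $\kappa\ge\kappa_0$ with $\underline C\kappa^3\ge\sigma_0$, and combine Theorems 2 and 3. □

## 5. Other rules for the stepsize and the penalty parameter

With a fixed merit function, a rule that decreases it at least as much as the Armijo rule inherits the usual convergence proof. An example is minimization over a bounded interval, as used by Han [7]. Such a rule also satisfies the decrease estimate of Theorem 5 in [10]. For the function (3) it nevertheless has no threshold.

**Theorem 4.** *There are polynomials $F,c$ on $R^3$ and constants $M,\kappa$ with the following property. For every sufficiently large $\sigma$ there is a starting pair $(x,u)$ that generates an $(M,\kappa)$-regular run of period four with $\|g\|\ge1/2$. In this run $B=G$, $Z^TBZ\succeq I/\kappa$, system (2) is solved exactly, and $\alpha$ is the unique minimizer of $P$ on $[0,1]$.*

**Proof.** (a) Write $x=(x_1,x_2,t)$, and let $R(x)=(1-x_2,x_1,t)$ be the quarter turn of the unit square. For a constant $\Lambda>0$ to be fixed later, put

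$$\lambda(t)=2-\Lambda t,\qquad\mu(t)=\tfrac12\big((2-t)\lambda(t)-1\big),$$

and define

$$\begin{aligned}
f(\alpha,t)&=-\alpha(1-\alpha)+\mu(t)\alpha^2(1-\alpha)^2+64\alpha^3(1-\alpha)^3,\\
\phi(\alpha,t)&=\alpha^2(1-\alpha)(1-2\alpha)+t(1-\alpha-\alpha^2).
\end{aligned}$$

Let $f^\sharp(x)=(1-x_2)f(x_1,t)$ and $\phi^\sharp(x)=(1-x_2)[\phi(x_1,t)-t(1-2x_1)]$. Both vanish for $x_1=0$, for $x_1=1$ and for $x_2=1$. With a polynomial $\pi(t)$ chosen below, set

$$\begin{aligned}
F&=-4t+\Lambda t^2+\sum_{j=0}^3f^\sharp\circ R^j+\pi(t)\,x_1(1-x_1)x_2(1-x_2),\\
c&=t(1-2x_1)(1-2x_2)+\sum_{j=0}^3(-1)^j\phi^\sharp\circ R^j .
\end{aligned}$$

Then $F\circ R=F$ and $c\circ R=-c$. Also $F(\alpha,0,t)=-4t+\Lambda t^2+f(\alpha,t)$ and $c(\alpha,0,t)=\phi(\alpha,t)$.

(b) Take $x=(0,0,t)$ and $u=-\lambda(t)$. We claim that $d=e_1$ and $u+v=\lambda(t)$ solve (2). The constraint equation reads $t-t=0$. The first and third components of $\nabla F+Ge_1+\lambda\nabla c$ are

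$$-1+(2+2\mu)-\lambda(2-2t)-\lambda t=0,\qquad(-4+2\Lambda t)+\lambda+\lambda=0 .$$

The second component is $\pi(t)$ plus a polynomial in $t$ that does not involve $\pi$. We choose $\pi$ so that it vanishes.

At $t=0$ we have $\nabla c=(0,1,1)$, $G_{11}=1$ and $G_{33}=2\Lambda$, and no other entry of $G$ depends on $\Lambda$. The null space is spanned by $e_1$ and $e_2-e_3$. So we can fix $\Lambda$ such that $Z^TGZ$ is positive definite.

Now let $t=\sigma^{-1/2}$. As $t\to0$, we have $Q\to1$ and $g^Td\to-1$. Hence $\|g\|\ge1/2$ and (A1)-(A4) hold for small $t$, with constants independent of $t$.

(c) Up to an additive constant, $P(\alpha)=f+\lambda\phi+\phi^2/(2t^2)$. Thus $P(1)=\frac12-\lambda t=P(0)-2\lambda t$. We show that $\alpha=1$ is the unique minimizer for small $t$.

For $0\le\alpha\le1/10$, we use $f\ge-\alpha$, $\phi^2\ge t^2+2t(\phi-t)$ and $\phi-t\ge0.72\alpha^2-1.1t\alpha$. They give

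$$P(\alpha)-P(0)\ge-3\alpha+0.72\alpha^2/t\ge-3.125\,t>-2\lambda t .$$

On a fixed interval ending at $1$ we have $\partial\phi/\partial\alpha\ge1/2$, since this derivative is $1$ at $(1,0)$. Hence $\phi\le-t$ there, and $P'\le O(1)-1/(2t)<0$.

On a fixed neighborhood of $1/2$ we have $f+\lambda\phi>3/4>P(1)$, because $f(1/2,0)=27/32$ and $\phi(1/2,0)=0$.

On the rest of $[0,1]$, the function $\phi(\cdot,0)$ is bounded away from zero. So $P\to\infty$ uniformly there as $t\to0$.

The step therefore leads from $(x,u)$ to $(R(x),-u)$. This map preserves the Lagrangian and $c^2$, so the run has period four. □

Finally, the monotonicity of $\sigma$ cannot be omitted from Theorem 2.

**Theorem 5.** *There are absolute constants $M,\kappa$ with the following property. Let $\underline\sigma\ge1$, $\overline\sigma\ge4\underline\sigma$, $\underline B=1/2$ and $\varepsilon\le1/8$. Then some polynomial problem in $R^2$ has an $(M,\kappa)$-regular run of period two with $\|g\|\ge1$, $B=G$, exact solutions of (2), Armijo stepsizes, rule (5) and no restarts.*

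**Proof.** Put $\gamma=(2\underline\sigma)^{-1/2}$ and

$$F=f(x_1)+x_2^2/2,\qquad c=x_2+\gamma(1-x_1)^2(1+x_1).$$

Here $f$ is the polynomial of degree at most five with $(f,f',f'')=(0,1,-1)$ at $0$ and $(1/2,2,2)$ at $1$. Start with $x=0$ and $u=0$.

At $x=0$ we get $d=e_1$, $\lambda=0$ and $d^TBd=-1$. Rule (5) gives $\sigma=2/\gamma^2=4\underline\sigma$. Hence $P'(0)=-1$ and $P(1)-P(0)=-1/2$.

At $x=e_1$ we get $c=0$, $d=-e_1$, $\lambda=0$ and $d^TBd=2$. The quotient in (5) is $-\infty$, so $\sigma=\underline\sigma$. Hence $P'(0)=-2$ and $P(1)-P(0)=-1/4$.

Both unit steps are accepted. At both points $-P'(0)=\|d\|\|g\|$, so there is no restart. The determinants of $K$ are $1-\gamma^2\ge1/2$ and $-2$, and $Q\ge1/2$. Regularity follows. □

We close with some consequences and limitations.

- The descent theory of [10] extends to global convergence, with the same tests on the inexact solutions, once $\sigma$ is large, bounded and nondecreasing. We have assumed that the inner solver returns a pair that passes these tests.

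- Freezing the multiplier $u+v$ has a cost in the worst case. With positive definite reduced Hessians, a penalty parameter of order $\kappa$ suffices for descent in Fletcher's function, whereas convergence with (3) needs the order $\kappa^5/\varepsilon^4$.

- The constants in Corollary 1 are not optimized, and the worst case need not be typical. The results do not contradict the good performance reported in [10].

- The examples in Theorem 3(ii) have large third derivatives, which the assumptions of [10] permit. Theorem 3(i) uses one fixed smooth problem, but its matrices $B$ are not the exact Hessians. We have not determined the threshold when $B=G$ and the third derivatives are also uniformly bounded.
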